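\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{An elementary proof of non asymptotic bounds for median-of-means
estimators with degenerate kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probability weighted moments, like many other parameters, are expectations of
symmetric kernels, and can be estimated robustly by a median of $U$-statistics
computed on disjoint blocks. Assuming only a finite variance, \citet{BNT} proved
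sub-Gaussian and Bernstein-type bounds for this estimator, for every order of
degeneracy. Their proof relies on Hoeffding's comparison between the variances
of the conditional expectations of a kernel, and the other known route goes
through the Hoeffding decomposition. In this note, we show that neither is
needed. Once a few shared observations are held fixed, the variance of a block is
controlled by that of an ordinary sample mean. Both bounds follow together, with
their original constants, from Jensen's and Chebyshev's inequalities and a union
bound. The argument also covers contaminated samples and, with one more step,
exchangeable samples under conditional negative association.
\end{abstract}

\section{Introduction}

Consider $m$ independent copies of an integrable random variable $X$ with
continuous distribution function $F$. Up to a known factor, the expectation of
the $k$-th smallest copy equals
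\[
E\left(XF(X)^{k-1}(1-F(X))^{m-k}\right),
\]
a probability weighted moment in the sense of \citet{Greenwood}. Such moments
serve to fit extreme value distributions, for which heavy tails and outliers are
both a concern. This led \citet{BNT} to the general problem of estimating the
mean of a symmetric kernel of $m$ variables. Their main result, Proposition~3.1
of their paper, gives two exponential deviation bounds for a median of
$U$-statistics under a second moment assumption.

Passing from a variance bound on each block to a deviation bound for the median
is classical \citep[see, e.g.][]{NY,JVV,DLLO}. The real work is to bound the
variance of a possibly degenerate $U$-statistic with the required dependence on
$m$, and we know of two ways in which this has been done. \citet{BNT} start from
the exact expression of this variance in terms of the variances $v_k$ of the
conditional expectations of the kernel. They quote from
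\citet[Theorem~5.1]{H48} that $v_k/k$ is non-decreasing, and then estimate two
hypergeometric sums. The second way is to construct the Hoeffding decomposition
of the kernel, prove that its components are orthogonal, and relate their
variances to the $v_k$ and to the variance of the $U$-statistic
\citep[see, e.g.][]{JL,Peng,Minsker}. Once this theory is in place, the conclusion
is quick, and \citet{NZL} recently used it to obtain optimal variance bounds.
Either way, one needs a structural theorem on square-integrable kernels.

The proof given here uses no such theorem. Two evaluations of the kernel can be
correlated only if they share enough observations. If a set of shared
observations is held fixed, what remains is a $U$-statistic in the other
arguments, and its degeneracy can be ignored: it is enough to compare it with a
mean of independent terms. A single computation then gives both deviation bounds.

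The individual tools are old. When nothing is held fixed, the comparison is the
averaging device of \citet{H63}. Averages of a kernel with one observation held
fixed go back to \citet{Sen}, and are the local H\'ajek projections of
\citet{CLPS}. Overcounting by choosing shared indices first is also how
\citet{BNT} estimate their sums. What appears to be new is to overcount the
covariances themselves and regroup them into squares, to which the averaging
device applies.

Section~\ref{sec:mom} defines the estimator and Section~\ref{sec:bounds} states
the bounds. The proofs, which do not depend on any of the works cited, are in
Section~\ref{sec:proofs}. The appendix adapts the argument to negatively
dependent samples and is not needed for the main result.

\section{Median-of-means estimators}\label{sec:mom}

Write $[n]=\{1,\dots,n\}$. Unless stated otherwise, $X_1,\dots,X_n$ are
independent and identically distributed (i.i.d.) in a measurable space
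$\mathcal X$, and $X_A=(X_i)_{i\in A}$ for $A\subset[n]$. Given $m\in[n]$ and a
symmetric square-integrable kernel $\Psi:\mathcal X^m\to\mathbb R$, set
\[
\theta=E\left(\Psi(X_{[m]})\right),\qquad
v_k=\var\left(E\left[\Psi(X_{[m]})\mid X_{[k]}\right]\right),\quad 0\le k\le m .
\]
Thus $v_0=0$, and $v_m$ is the variance of the kernel. For $q\in[m]$, we call
$\Psi$ $q$-degenerate when $q$ is the first index with $v_q>0$. The case $q=1$ is
the non-degenerate one.

Fix $\delta\in[\e^{-\lfloor n/m\rfloor},1)$ and let
$K=\lceil\log(1/\delta)\rceil$, so that $1\le K\le n/m$. Take disjoint blocks
$B_1,\dots,B_K\subset[n]$ with $|B_j|\ge\lfloor n/K\rfloor\ge m$, and define
\begin{equation}\label{eq:est}
\hat\theta^{(j)}=\binom{|B_j|}{m}^{-1}\sum_{A\subset B_j,\ |A|=m}\Psi(X_A),
\qquad
\hat\theta_n=\mathrm{median}\left(\hat\theta^{(1)},\dots,\hat\theta^{(K)}\right).
\end{equation}
For even $K$ we take the lower median. All that matters is that at least $K/2$ of
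the $\hat\theta^{(j)}$ are $\le\hat\theta_n$ and at least $K/2$ are
$\ge\hat\theta_n$. This estimator is the diagonal variant mentioned by
\citet{JL}; it was also studied by \citet{LCB} and \citet{LSC}.

\section{Sub-Gaussian and Bernstein-type bounds}\label{sec:bounds}

In this section, we state the bounds for clean and for contaminated samples. They
are all expressed through the quantities
\begin{equation}\label{eq:sigma}
\rho=\frac{2mK}{n},\qquad
\sigma_s^2=\binom ms\rho^sv_s+\binom{m-1}{s}\rho^{s+1}v_m,\quad 0\le s\le m,
\end{equation}
where $\binom{m-1}{m}=0$.

\begin{proposition}[{\citealp[Proposition~3.1]{BNT}}]\label{prop:main}
Suppose that the sample is i.i.d.\ and that $\Psi$ is symmetric and
$q$-degenerate, with $v_m<\infty$. For every
$\delta\in[\e^{-\lfloor n/m\rfloor},1)$, with $K=\lceil\log(1/\delta)\rceil$,
\begin{equation}\label{eq:gauss}
\pr\left(|\hat\theta_n-\theta|>
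2\e\sqrt{\frac{\binom{m-1}{q-1}(2mK)^qv_m}{n^q}}\right)\le\delta,
\end{equation}
and
\begin{equation}\label{eq:bern}
\pr\left(|\hat\theta_n-\theta|>
2\e\sqrt{\frac{\binom mq(2mK)^qv_q}{n^q}
+\frac{\binom{m-1}{q}(2mK)^{q+1}v_m}{n^{q+1}}}\right)\le\delta .
\end{equation}
\end{proposition}

Since $v_{q-1}=0$, the two thresholds are $2\e\sigma_{q-1}$ and $2\e\sigma_q$. In
the proof, $s$ is the number of observations held fixed. The first term of
$\sigma_s^2$ accounts for these observations, and the second for all the others.

\begin{remark}
Using only $v_k\le v_m$ in the exact variance formula leads to $\binom mq$ in
place of $\binom{m-1}{q-1}$, a loss of a factor $m/q$. \citet{BNT} recover this
factor from the monotonicity of $v_k/k$, whereas here it comes from the variance
of a sample mean. Our aim is to reach their constants, not to improve them: the
variance bound of \citet[Theorem~1]{NZL}, based on the Hoeffding decomposition,
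would remove the binomial coefficient from~\eqref{eq:gauss}.
\end{remark}

We turn to the contamination model of \citet{LL}. A fixed set
$\mathcal O\subset[n]$ indexes arbitrary random variables, and the remaining ones
are i.i.d. The quantities $\theta$ and $v_k$ refer to the distribution of the
latter.

\begin{proposition}\label{prop:outliers}
Let $\Psi$, $\delta$ and $K$ be as in Proposition~\ref{prop:main}. If the sample
is contaminated with $|\mathcal O|\le K/4$, then for all $0\le s\le q$,
\[
\pr\left(|\hat\theta_n-\theta|>\frac{16\e^2}{3\sqrt3}\,\sigma_s\right)\le\delta .
\]
\end{proposition}

As $\sigma_0^2=2mKv_m/n$ and $\sigma_1^2\le2m^2Kv_1/n+4m^3K^2v_m/n^2$, the cases
$s=0$ and $s=1$ contain Proposition~3.3 of \citet{BNT}. Their bounds for
probability weighted moments are the special case where $\Psi$ is an order
statistic.

\section{Proofs}\label{sec:proofs}

Both propositions rest on the following bound for a single block.

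\begin{lemma}\label{lem:var}
Under the assumptions of Proposition~\ref{prop:main},
$\var(\hat\theta^{(j)})\le\sigma_s^2$ for all $j\in[K]$ and $0\le s\le q$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We may assume $\theta=0$. Write $U=\hat\theta^{(j)}$, $N=|B_j|$ and
$\Psi_A=\Psi(X_A)$. Below, $A$ and $A'$ range over the $m$-subsets of $B_j$, and
$S$ over its $s$-subsets. If $\rho\ge1$, then $E(U^2)\le v_m\le\sigma_s^2$ by
Jensen's inequality and~\eqref{eq:sigma}. So let $\rho<1$, that is, $m<n/(2K)$.
Since $N+1>n/K$,
\begin{equation}\label{eq:size}
N\ge N-m+1>n/(2K)=m/\rho .
\end{equation}
Given $X_{A\cap A'}$, the variables $\Psi_A$ and $\Psi_{A'}$ are independent and
have the same conditional mean. Hence $E(\Psi_A\Psi_{A'})=v_{|A\cap A'|}$.

Let $U_S$ be the average of the $\Psi_A$ over the sets $A\supset S$. These make
up a proportion $p=\binom ms/\binom Ns\le(m/N)^s\le\rho^s$ of all the
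$m$-subsets. Each $E(\Psi_A\Psi_{A'})$ is non-negative and, as $s\le q$, vanishes
unless $A$ and $A'$ contain a common $S$. Therefore
\begin{equation}\label{eq:count}
E(U^2)\le\binom Nm^{-2}\sum_S\ \sum_{A,A'\supset S}E(\Psi_A\Psi_{A'})
=p^2\sum_SE(U_S^2).
\end{equation}

Next, we claim that
\begin{equation}\label{eq:mean}
E(U_S^2)\le v_s+\frac{m-s}{m}\,\rho\,v_m .
\end{equation}
This is an equality if $s=m$. Otherwise, order $B_j\setminus S$ uniformly at
random, independently of the sample, and cut it into as many consecutive groups
$G_1,\dots,G_r$ of size $m-s$ as possible. At most $m-s-1$ indices are left over,
so $r(m-s)\ge N-m+1>m/\rho$. Each $S\cup G_i$ is uniform among the sets
$A\supset S$, so averaging
\[
W=\frac1r\sum_{i=1}^r\Psi_{S\cup G_i}
\]
over the ordering gives $U_S$. Any two of the sets $S\cup G_i$ meet exactly in
$S$, and Jensen's inequality yields
\[
E(U_S^2)\le E(W^2)=\frac{(r-1)v_s+v_m}{r}\le v_s+\frac{v_m}{r},
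\]
which proves~\eqref{eq:mean}. Inserting it in~\eqref{eq:count}, and using
$\binom Nsp^2=\binom msp\le\binom ms\rho^s$, we obtain
\[
E(U^2)\le\binom ms\rho^s\left(v_s+\frac{m-s}{m}\,\rho\,v_m\right)=\sigma_s^2 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $s\in\{q-1,q\}$, and call block $j$ bad if
$|\hat\theta^{(j)}-\theta|>2\e\sigma_s$. By Lemma~\ref{lem:var} and Chebyshev's
inequality, each block is bad with probability at most $(2\e)^{-2}$, and the
blocks are independent. If $|\hat\theta_n-\theta|>2\e\sigma_s$, then some
$\ell=\lceil K/2\rceil$ blocks are all bad. By a union bound, this has
probability at most
\[
\binom K\ell(2\e)^{-2\ell}\le2^K(2\e)^{-K}=\e^{-K}\le\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:outliers}]
Define bad blocks with $c=16\e^2/(3\sqrt3)$ in place of $2\e$. The blocks that
avoid $\mathcal O$ are independent, and each is bad with probability at most
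$c^{-2}=3^{-1}(3/(4\e))^4$. At most $K/4$ blocks meet $\mathcal O$. So if
$|\hat\theta_n-\theta|>c\sigma_s$, some $\ell=\lceil K/4\rceil$ blocks avoiding
$\mathcal O$ are all bad. This has probability at most
\[
\binom K\ell3^{-\ell}\left(\frac{3}{4\e}\right)^{4\ell}
\le\left(1+\frac13\right)^K\left(\frac3{4\e}\right)^K=\e^{-K}\le\delta .\qedhere
\]
\end{proof}

\appendix

\section{Bounds for exchangeable and negatively associated samples}

\begin{definition}
Real random variables $X_1,\dots,X_n$ are negatively associated if
$\mathrm{cov}(f(X_A),g(X_{A'}))\le0$ for all disjoint $A,A'\subset[n]$ and all
coordinate-wise non-decreasing $f,g$ for which the covariance exists. They are
conditionally negatively associated (CNA) if this holds conditionally on $X_S$,
for every $S\subset[n]$, the empty set included.
\end{definition}

\citet{BNT} extend their non-degenerate bounds to exchangeable CNA samples, and
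appeal to exchangeability for the monotonicity of $v_k/k$. Exchangeability alone
does not give this property, since $v_1=v_m$ when $X_1=\dots=X_n$. The argument
of Section~\ref{sec:proofs} proves their statement without it.

\begin{proposition}[{\citealp[Proposition~A.4]{BNT}}]\label{prop:cna}
Suppose that the sample is exchangeable and CNA, and that $\Psi$ is symmetric and
non-decreasing, with $v_m<\infty$. For every
$\delta\in[\e^{-\lfloor n/m\rfloor},1)$,
\[
\pr\left(|\hat\theta_n-\theta|>2\e\sigma\right)\le2\delta,
\qquad\text{where}\quad
\sigma^2=\min\left\{\rho v_m,\ m\rho v_1+m\rho^2v_m\right\}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:cna}]
We keep the notation of the proof of Lemma~\ref{lem:var}, with $\theta=0$, and
first show that $E(U^2)\le\sigma^2$. As before, we may assume $\rho<1$, and then
$N\ge2m$ by~\eqref{eq:size}. By exchangeability,
$E(\Psi_A\Psi_{A'})=\gamma_{|A\cap A'|}$ for some numbers
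$\gamma_0,\dots,\gamma_m$, and $\Psi_A$ and $\Psi_{A'}$ have the same mean given
$X_{A\cap A'}$. The CNA property thus gives $\gamma_k\le v_k$, so
that~\eqref{eq:mean} still holds. For $S=\emptyset$ it reads
$E(U^2)\le\rho v_m$, which settles the case $m\rho\ge1$.

Let $m\rho<1$. It suffices to check~\eqref{eq:count} for $s=1$, as it implies
$E(U^2)\le\sigma_1^2\le m\rho v_1+m\rho^2v_m$. If $J$ is the size of the
intersection of two independent uniform $m$-subsets of $B_j$, the inequality to
be checked is $E(\gamma_J)\le E(J\gamma_J)$. For $0\le k<m$, take
$(m-1)$-subsets $C,C'$ of $B_j$ with $|C\cap C'|=k$, and two further indices
$a,b$. Then
\[
2(\gamma_{k+1}-\gamma_k)=
E\left[(\Psi_{C\cup\{a\}}-\Psi_{C\cup\{b\}})
(\Psi_{C'\cup\{a\}}-\Psi_{C'\cup\{b\}})\right]\ge0,
\]
because both factors are non-negative when $X_a\ge X_b$ and non-positive
otherwise. With $\lambda=\min\{\gamma_1,0\}$, we therefore have
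$\gamma_0\le\lambda\le\gamma_k$ for all $k\ge1$, and so
$(J-1)(\gamma_J-\lambda)\ge0$. Since $E(J)=m^2/N\le m\rho<1$,
\[
E\left((J-1)\gamma_J\right)\ge\lambda\left(E(J)-1\right)\ge0,
\]
as required.

Finally, the events $\{\hat\theta^{(j)}>2\e\sigma\}$ are non-decreasing and
depend on disjoint blocks. By negative association and induction, the probability
of any intersection of them is at most the product of their probabilities. The
same is true of the non-increasing events $\{\hat\theta^{(j)}<-2\e\sigma\}$. The
union bound in the proof of Proposition~\ref{prop:main} then shows that each tail
has probability at most $\delta$.
\end{proof}

\end{document}
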